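# Which Entropy Should Direct C-IDS? A Dichotomy for Contextual POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The C-IDS algorithm of Shi, Dorothy and Fu plans in a contextual POMDP by maximizing posterior expected return plus a temperature times the expected drop in the Shannon entropy of the hidden context. We ask which entropies $\sum_c\phi(p(c))$ make such an objective asymptotically optimal. Under a mild regularity condition there are exactly two cases.

Suppose $\phi(p)$ vanishes more slowly than every power of $p$ and faster than every power of $1/\log(1/p)$. Then one temperature schedule attains the optimal Graves–Lai regret constant in every contextual POMDP whose contexts are identifiable and call for different policies. The state, observation and policy spaces are arbitrary.

For every other regular entropy, including Shannon's and all Tsallis entropies, the regret can exceed the optimum by an arbitrarily large factor, however the temperature is adapted. An entropy that works has $\phi(p)\sim\exp(-\sqrt{\log(1/p)})$. Adding it to the mutual-information objective gives asymptotic optimality together with an information-ratio bound.

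## 1. Introduction

In a contextual partially observable Markov decision process (CPOMDP), an agent faces one of finitely many known POMDPs without being told which. It must spend reward to learn this hidden context. Shi et al. (2026) propose C-IDS, which in each episode maximizes expected return minus a temperature times the expected entropy of the next posterior. The rule is attractive because all exploration comes from one terminal reward on the belief.

The entropy in that rule is Shannon's, and this choice matters. Consider a robot that is nearly sure of context 0 and must rule out context 1. It has two sensors of equal price. One returns a noisy bit. The other is a probe that flashes occasionally in context 0 and almost never in context 1.

The probe can be far cheaper per unit of evidence, since a flash is nearly conclusive. Yet mutual information prefers the noisy bit, because little Shannon entropy is removed by making an improbable context much more improbable. The prices are equal, so no temperature reverses the preference. We therefore ask: *which entropy should the objective use?*

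**Contribution.** For a regular concave function $\phi$ (Definition 2.3), the answer depends only on whether

$$\log\log\frac1p\;\ll\;\log\frac1{\phi(p)}\;\ll\;\log\frac1p\qquad(p\to0),\tag{W}$$

where $f\ll g$ means $f/g\to0$. We call (W) the *window*.

- Inside the window, a deterministic temperature sequence depending only on $\phi$ attains the optimal coefficient of $\log K$ in the regret over $K$ episodes, in every context (Theorem 3.5). The algorithm has no forced exploration or stopping test, and it never solves the lower-bound program.
- Outside the window, the loss factor is unbounded (Theorem 4.3). This holds for every algorithm that avoids policies dominated in posterior value and information. It therefore covers adaptive temperatures and information ratios.
- The new term can be added to the Shannon term. The sum remains asymptotically optimal and obeys an information-ratio regret bound, up to a term subpolynomial in $K$ (Corollary 3.7).

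**Related Work.** Information-directed sampling is due to Russo and Van Roy (2018). Hao and Lattimore (2022) prove square-root regret for its additive form. Li et al. (2026) give consistency and regret bounds for an additive objective with sufficiently large temperatures. These analyses do not address the optimal logarithmic constant.

That constant goes back to Agrawal et al. (1989) and Graves and Lai (1997). General algorithms attain it by computing or learning an optimal allocation of experiments (Degenne et al., 2020; Dong and Ma, 2022; Wagenmaker and Foster, 2023). They also treat infinite model classes, which we do not. For finite classes, Dong and Ma assume finitely many decisions, unique optima and uniform convergence of Rényi divergences. We need none of these, but we assume that distinct contexts call for distinct policies.

The closest result is that of Kirschner et al. (2021). They obtain an asymptotically optimal and nearly minimax version of information-directed sampling for Gaussian linear bandits, using an exploitation test and an information gain designed from the lower bound. We borrow their interpretation of information weights as dual variables. Here the weights come from one fixed function of the posterior, the likelihoods are arbitrary, and the condition on that function is also necessary.

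Measuring information by a general concave function is due to DeGroot (1962). Lattimore and Szepesvári (2019) and Lattimore and György (2021) use such functions for minimax regret. In active hypothesis testing, Naghshvar and Javidi (2012) replace mutual information by a divergence based on log-odds. Kartik et al. (2019) use small powers of the posterior to recover the appropriate Kullback–Leibler game, an idea behind the right-hand half of (W). We know of no earlier characterization of the entropies that give optimal regret.

## 2. Contextual Partially Observable Markov Decision Process

Let $\mathcal C$ be a set of $N\ge2$ contexts. Each specifies a POMDP with horizon $T$ and rewards bounded in absolute value by $R_{\max}$. The state, action and observation spaces are standard Borel, the policy class $\Pi$ is arbitrary, and all kernels and selections are assumed measurable.

In context $c$, a policy $\pi$ has value $V_c(\pi)$ and produces an observation–action trajectory $Y$ with law $P_c^\pi$. With $R=2TR_{\max}$, define

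$$\delta_c(\pi)=\sup_{\pi'}V_c(\pi')-V_c(\pi)\in[0,R],\qquad D_{cj}(\pi)=\mathrm{KL}(P_c^\pi\|P_j^\pi).$$

The true context is drawn once from a prior $p_1$ of full support. Before episode $k$ the posterior is $p_k$, and the agent selects $\pi_k$. We write $\bar V_k$ and $\bar\delta_k$ for the $p_k$-averages of $V_c$ and $\delta_c$. The regret in context $c$ and the Bayesian regret are

$$\mathrm{Reg}_c(K)=\mathbb E_c\sum_{k\le K}\delta_c(\pi_k),\qquad \mathrm{BR}(K)=\sum_cp_1(c)\mathrm{Reg}_c(K)=\mathbb E\sum_{k\le K}\bar\delta_k(\pi_k).$$

**Assumption 2.1.** There is $\gamma>0$ such that, for all $c\ne j$:

- (a) $P_c^\pi\ne P_j^\pi$ for some $\pi$;
- (b) $\delta_c(\pi)+\delta_j(\pi)\ge\gamma$ for every $\pi$.

In a finite CPOMDP, (b) says that no policy is optimal in two contexts. This is the non-invariance assumption of Shi et al., imposed for every choice of optimal policies.

The *Graves–Lai constants* are

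$$g_c=\inf\Big\{\sum_\pi n_\pi\delta_c(\pi):\ \sum_\pi n_\pi D_{cj}(\pi)\ge1\ \text{ for all }j\ne c\Big\},\qquad \bar g=\sum_cp_1(c)g_c.$$

The infimum is over finitely supported $n\ge0$, with $0\cdot\infty=0$. We use the classical lower bound in the following form.

**Lemma 2.2.** Suppose an algorithm, possibly depending on $K$, has $\mathrm{BR}(K)=O(\log K)$ along a sequence $K\to\infty$. Along that sequence, for all $c\ne j$:

- (a) $\mathbb E_c\sum_{k\le K}D_{cj}(\pi_k)\ge(1-o(1))\log K$;
- (b) $\mathrm{Reg}_c(K)\ge(g_c-o(1))\log K$;
- (c) $\mathbb P_c\big(p_{K+1}(j)<K^{-1/2}p_{K+1}(c)\big)\to1$.

*Proof.* See Appendix A. ∎

In particular, every algorithm has $\liminf \mathrm{BR}(K)/\log K\ge\bar g$.

### 2.1 Planning with a General Entropy

**Definition 2.3.** Let $\phi$ be continuous on $[0,1]$ and $C^3$ on $(0,1]$, with $\phi(0)=\phi(1)=0$ and $\phi''<0$ on $(0,1]$. For $s\ge0$ put

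$$h(s)=-e^{-2s}\phi''(e^{-s}),\qquad \alpha(s)=-\frac{h'(s)}{h(s)},\qquad F(s)=\int_s^\infty h(u)\,du.$$

We call $\phi$ *regular* if $\alpha(s)$ and $s\alpha(s)$ are eventually monotone. Their limits, possibly infinite, are denoted by $a$ and $b$.

Eventual monotonicity is automatic when $\phi$ is given near zero by a finite real formula in arithmetic operations, exponentials and logarithms (Hardy, 1910).

**Lemma 2.4.** If $\phi$ is regular, then $F(0)<\infty$, $a\ge0$, $b\ge1$, and $h$ eventually decreases to zero. Moreover, (W) holds if and only if $a=0$ and $b=\infty$.

*Proof.* See Appendix A. ∎

| $\phi(p)$ | $a$ | $b$ | In the window? |
|---|---|---|---|
| Shannon: $p\log(1/p)$ | $1$ | $\infty$ | no |
| Tsallis: $(p^q-p)/(1-q)$, $q>0$, $q\neq1$ | $q$ | $\infty$ | no |
| $\phi_\star(p)=\exp(-\sqrt{4+\log(1/p)})-e^{-2}p$ | $0$ | $\infty$ | yes |
| $1/(3+\log(1/p))-p/3$ | $0$ | $2$ | no |

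For $\phi_\star$, differentiation gives $h(s)=e^{-x}(2x+1)(x-1)/(4x^3)>0$ with $x=\sqrt{4+s}$. Hence $\alpha(s)\sim1/(2\sqrt s)$.

Let $H_\phi(p)=\sum_c\phi(p(c))$. If $p'$ is the posterior after running $\pi$ from belief $p$, set

$$I_\phi(p,\pi)=H_\phi(p)-\mathbb E\,H_\phi(p').$$

By Jensen's inequality, $I_\phi$ is nonnegative and cannot increase when the observation is garbled. The objective in episode $k$ is

$$\bar V_k(\pi)+\tau_kI_\phi(p_k,\pi).\tag{1}$$

Shannon entropy and a constant temperature give C-IDS.

A policy is *dominated* if another has at least its posterior value and at least its information $I_\phi$, with one inequality strict. An algorithm is *$\phi$-directed* if it almost surely never selects a dominated policy. It may randomize and may depend on the model, the history and $K$. Maximizing (1) with any positive temperatures is $\phi$-directed.

Both halves of the dichotomy rest on one identity.

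**Lemma 2.5.** Let an observation have laws $(P_c)$ and let $p$ be a belief. Put $\bar P=\sum_cp(c)P_c$, $s_j=-\log p(j)$ and $Z_j=\log(dP_j/d\bar P)$. The information in the observation is

$$I_\phi=\sum_{j:\,p(j)>0}\mathbb E_{\bar P}\int_0^{Z_j}(e^{Z_j-u}-1)\,h(s_j-u)\,du.\tag{2}$$

Each integral is nonnegative. If $|Z_j|\le B$, the $j$-th term equals $\tilde h_j\,\mathrm{KL}(\bar P\|P_j)$, where $\tilde h_j$ lies between the minimum and maximum of $h$ on $[s_j-B,s_j+B]\cap[0,\infty)$.

*Proof.* See Appendix A. ∎

This explains the window. When $p$ concentrates on $c$ and $a=0$, the $j$-th term is approximately $h(s_j)D_{cj}$, which involves the divergence that defines $g_c$. For Shannon entropy it is approximately $p(j)D_{jc}$, with the arguments reversed. The condition $b=\infty$ lets the weights $h(s_j)$ reach any required ratios while the evidence levels $s_j$ remain asymptotically equal.

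### 2.2 The Temperature Schedule

Let $\phi$ be regular and satisfy (W). Fix $s_0\ge1$ such that, on $[s_0,\infty)$, the function $\alpha$ is nonincreasing with values in $(0,\frac12]$, and $s\alpha(s)$ is nondecreasing and at least $2$.

> **Algorithm 1 ($\phi$-C-IDS).** For $k=1,2,\dots$:
>
> 1. Set $t_k=s_0+\log k$, $\ \ell_k=t_k+\sqrt{t_k/\alpha(t_k)}$ and $\tau_k=1/h(\ell_k)$.
> 2. Select $\pi_k$ maximizing (1) up to an error $e_k\ge0$.
> 3. Run $\pi_k$ and update the posterior.

The errors $e_k$ may be random. The analysis also uses the threshold $\theta_k=t_k+2\log t_k$. From now on, $C$ denotes a constant that may change between occurrences and does not depend on $k$, $K$ or the history.

**Lemma 2.6.** The following estimates hold.

- (a) $\ell_k\sim\log k$, $\ 0\le\ell_k-\ell_{k-1}\le C/k$, and $\ell_{k-1}\ge t_k$.
- (b) $\tau_k=k^{o(1)}$ and $0\le\tau_k-\tau_{k-1}\le\alpha(t_k)(\ell_k-\ell_{k-1})\tau_k$.
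- (c) $\tau_kh(\theta_k)\to\infty$.
- (d) For $s\ge0$, we have $e^{-s/2}\le Ch(s)$ and $\phi(e^{-s})\le F(s)+Ch(s)$. For $s\ge s_0$, we have $F(s)\le2h(s)/\alpha(s)$.

*Proof.* See Appendix A. ∎

## 3. Regret Analysis of $\phi$-C-IDS

For a belief $p$, choose a most probable context $\hat c$ and define

$$\epsilon=1-p(\hat c),\qquad m=\min_{j\ne\hat c}s_j,\qquad W=\sum_{j\ne\hat c}h(s_j),$$

with $h(\infty)=F(\infty)=\alpha(\infty)=0$. A subscript $k$ denotes evaluation at $p_k$. Lemma 2.6(d) and the inequality $\phi(1-\epsilon)\le|\phi'(1)|\epsilon$ give

$$\sqrt\epsilon\le CW,\qquad H_\phi(p)\le\sum_{j\ne\hat c}F(s_j)+CW.\tag{3}$$

Write $I_k=I_\phi(p_k,\pi_k)$, $v_k=I_k+e_k/\tau_k$ and $\mathcal E_K=\sum_{k\le K}\mathbb Ee_k$. Since $\mathbb EI_k=\mathbb EH_\phi(p_k)-\mathbb EH_\phi(p_{k+1})$,

$$\sum_{k\le K}\mathbb Ev_k\le H_\phi(p_1)+\mathcal E_K/\tau_1.\tag{4}$$

Comparing $\pi_k$ with any policy $\pi$ in (1) yields

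$$\bar\delta_k(\pi_k)+\tau_kI_\phi(p_k,\pi)\le\bar\delta_k(\pi)+\tau_kv_k\le\delta_{\hat c_k}(\pi)+R\epsilon_k+\tau_kv_k.\tag{5}$$

Drop the information on the left and take the infimum over $\pi$. This is the linear information-ratio step of Shi et al., and it gives the decomposition

$$\mathrm{BR}(K)\le R\underbrace{\sum_{k\le K}\mathbb E\epsilon_k}_{\text{posterior error}}+\underbrace{\sum_{k\le K}\tau_k\mathbb EI_k}_{\text{information term}}+\mathcal E_K.\tag{6}$$

We bound both sums by applying (5) to the policies in a nearly optimal allocation.

### 3.1 The Information in a Nearly Optimal Allocation

Fix $\xi>0$. For each $c$, choose a finitely supported $n^c\ge0$ such that

$$\sum_\pi n^c_\pi D_{cj}(\pi)>1\quad(j\ne c),\qquad G_c:=\sum_\pi n^c_\pi\delta_c(\pi)\le g_c+\xi.$$

These allocations appear only in the analysis, and constants may depend on them. Put $J(p)=\sum_\pi n^{\hat c}_\pi I_\phi(p,\pi)$.

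**Lemma 3.1.** There are constants $\kappa>0$ and $m_0$ such that $J(p)\ge\kappa W$ for every belief, and $J(p)\ge(1-C\alpha(m))W$ whenever $m\ge m_0$.

*Proof.* See Appendix A. ∎

Drop $\bar\delta_k(\pi_k)\ge0$ from (5), multiply by $n_\pi^{\hat c_k}$, and sum over $\pi$. This gives

$$\tau_kJ(p_k)\le G_{\hat c_k}+C(\epsilon_k+\tau_kv_k).\tag{7}$$

By Lemma 3.1, there is therefore a constant $C_0$, independent of the temperatures, with

$$\tau_kW_k\le C_0(1+\tau_kv_k).\tag{8}$$

### 3.2 Bounding the Posterior Error

Call episode $k$ *settled* if $m_k\ge\theta_k$.

**Lemma 3.2.** There is a deterministic $k_0$ such that, for $k\ge k_0$:

- (a) in a settled episode, $\epsilon_k\le N/(kt_k^2)$ and
$$\tau_kW_k\le\sum_cp_k(c)G_c+C\big(\alpha(t_k)+\tau_kv_k\big);$$
- (b) in an unsettled episode, $\tau_kv_k\ge1$ and $\sqrt{\epsilon_k}\le Cv_k$.

Consequently, $\sum_{k\le K}\mathbb E\epsilon_k\le C(1+\mathcal E_K)$.

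*Proof.* By Lemmas 2.4 and 2.6(c), for all large $k$,

$$\theta_k\ge m_0,\qquad h(\theta_k)=\min_{[0,\theta_k]}h,\qquad \tau_kh(\theta_k)\ge2C_0.$$

(a) We have $\epsilon_k\le Ne^{-\theta_k}\le N/(kt_k^2)\le N\alpha(t_k)$. Lemma 3.1 gives

$$\tau_kW_k\le\tau_kJ(p_k)+C\alpha(t_k)\tau_kW_k.$$

Apply (7) to the first term and (8) to the second. Then use $G_{\hat c_k}\le\sum_cp_k(c)G_c+C\epsilon_k$.

(b) Here $\tau_kW_k\ge\tau_kh(m_k)\ge2C_0$, so (8) forces $\tau_kv_k\ge1$. Substituting this into (8) gives $W_k\le2C_0v_k$. Now apply (3).

The final claim follows from (4), since $\sum_k1/(kt_k^2)<\infty$. ∎

### 3.3 Bounding the Information Term

The next lemma bounds the cost of raising the temperature. Let $\rho_k=\tau_kF(\ell_k)$.

**Lemma 3.3.** For $k\ge2$ and $s\in[s_0,\infty]$,

$$(\tau_k-\tau_{k-1})F(s)\le(\ell_k-\ell_{k-1})\tau_kh(s)+\rho_k-\rho_{k-1}.$$

In particular, $\rho_k$ is nondecreasing.

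*Proof.* Let $\ell\ge s_0$. Since $\alpha$ is nonincreasing,

$$F(s)-F(\ell)=\int_s^\ell\frac{-h'(u)}{\alpha(u)}\,du\le\frac{h(s)-h(\ell)}{\alpha(\ell)},$$

both for $s\le\ell$ and for $s\ge\ell$. Put $\tau(\ell)=1/h(\ell)$, so that $\tau'=\alpha\tau$. Multiplying by $\tau'(\ell)$ gives

$$\tau'(\ell)F(s)\le\tau(\ell)h(s)+(\tau F)'(\ell).$$

Integrate over $[\ell_{k-1},\ell_k]$, where $\tau(\ell)\le\tau_k$. Taking $s=\infty$ proves the last claim. ∎

**Lemma 3.4.** We have

$$\sum_{k\le K}\tau_k\mathbb EI_k\le(\bar g+\xi)\ell_K+C\Big(1+\frac1{\alpha(\ell_K)}+\sum_{k\le K}\frac{\alpha(t_k)}k+\mathcal E_K\Big).$$

*Proof.* Summation by parts gives

$$\sum_{k\le K}\tau_k\mathbb EI_k\le\tau_1H_\phi(p_1)+\sum_{k=2}^K(\tau_k-\tau_{k-1})\mathbb EH_\phi(p_k).$$

We claim that, for $k\ge k_0$,

$$(\tau_k-\tau_{k-1})H_\phi(p_k)\le(\ell_k-\ell_{k-1})\sum_cp_k(c)G_c+N(\rho_k-\rho_{k-1})+\frac{C\alpha(t_k)}k+Cv_k.\tag{9}$$

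In a settled episode, (3), Lemma 3.3 and Lemma 2.6(b) bound the left side by

$$(1+C\alpha(t_k))(\ell_k-\ell_{k-1})\tau_kW_k+N(\rho_k-\rho_{k-1}).$$

Lemma 3.2(a) then gives (9), because $\ell_k-\ell_{k-1}\le C/k$ and $\tau_k/k$ is bounded.

In an unsettled episode, the left side is at most $C\tau_k/k$. Since $\tau_kv_k\ge1$, this is at most $C\tau_k^2v_k/k\le Cv_k$. The other terms in (9) are nonnegative, so the claim holds again.

Take expectations in (9) and sum. The result follows from $\mathbb Ep_k=p_1$, inequality (4), and $\rho_K\le2/\alpha(\ell_K)$. ∎

### 3.4 Final Regret Bound

**Theorem 3.5 (Optimality inside the window).** Let $\phi$ be regular and satisfy (W). In every CPOMDP satisfying Assumption 2.1, Algorithm 1 with $\sum_k\mathbb Ee_k<\infty$ has

$$\lim_{K\to\infty}\frac{\mathrm{BR}(K)}{\log K}=\bar g,\qquad \lim_{K\to\infty}\frac{\mathrm{Reg}_c(K)}{\log K}=g_c\quad\text{for every }c.$$

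*Proof.* Combining (6) with Lemmas 3.2 and 3.4 gives

$$\mathrm{BR}(K)\le(\bar g+\xi)\ell_K+C\Big(1+\frac1{\alpha(\ell_K)}+\sum_{k\le K}\frac{\alpha(t_k)}k+\mathcal E_K\Big).\tag{10}$$

Here $\ell_K\sim\log K$. The term $1/\alpha(\ell_K)$ is $o(\log K)$ because $b=\infty$, and the sum is $o(\log K)$ because $a=0$. The algorithm does not depend on $\xi$, so $\limsup\mathrm{BR}(K)/\log K\le\bar g$.

Lemma 2.2(b) gives the lower bound $g_c$ in each context. Since the prior has full support, each of these bounds must be attained. ∎

The proof also gives a rate in finite problems.

**Corollary 3.6.** Suppose in addition that $\Pi$ is finite and all log-likelihood ratios are bounded. Run Algorithm 1 with $\phi_\star$, exact maximization and $\ell_k=t_k+\lambda\sqrt{t_k}$. For every sufficiently large $\lambda$, depending on the model,

$$\mathrm{BR}(K)\le\bar g\log K+O(\sqrt{\log K}).$$

*Proof.* The programs defining $g_c$ have optimal solutions. The proof of Lemma 3.1 applies to them without garbling, so we may take $\xi=0$.

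Parts (a) and (b) of Lemma 2.6 hold for $\lambda\ge1$. Part (c) was used only to ensure that $\tau_kh(\theta_k)\ge2C_0$ eventually. Now $\tau_kh(\theta_k)\to e^{\lambda/2}$, so this holds for large $\lambda$. Substitute $\alpha(s)\sim1/(2\sqrt s)$ in (10). ∎

Mutual information can also be kept in the objective. Write $I(p,\pi)$ for the Shannon information.

**Corollary 3.7.** Let $\phi$ and the CPOMDP be as in Theorem 3.5, and let $\sigma>0$. Suppose $\pi_k$ maximizes

$$\bar V_k(\pi)+\sigma\sqrt k\,I(p_k,\pi)+\tau_kI_\phi(p_k,\pi).$$

Then the conclusions of Theorem 3.5 hold. Suppose further that at every belief some distribution $\mu$ on $\Pi$ satisfies $(\mathbb E_\mu\bar\delta)^2\le\Gamma\,\mathbb E_\mu I$. With $\sigma=\sqrt{\Gamma/(2\log N)}$, for every $K$,

$$\mathrm{BR}(K)\le\sqrt{2\Gamma K\log N}+\tau_KH_\phi(p_1).$$

The last term is at most $NK^{o(1)}$, uniformly over models.

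*Proof.* The policy maximizes (1) up to $e_k=\sigma\sqrt k\,I(p_k,\pi_k)\le\sigma\sqrt k\log N$. Shannon entropy is at most $C\epsilon^{2/3}$, so summation by parts gives

$$\mathcal E_K\le C\sum_{k\le K}k^{-1/2}\,\mathbb E\epsilon_k^{2/3}.$$

By Lemma 3.2, $\epsilon_k^{2/3}\le Ck^{-2/3}+Cv_k$ for $k\ge k_0$. Hence

$$\mathcal E_K\le C+C\sum_{k\le K}k^{-1/2}\,\mathbb Ee_k.$$

Terms with $Ck^{-1/2}\le\frac12$ can be absorbed on the left, and the others have bounded sum. Thus $\mathcal E_K$ is bounded and Theorem 3.5 applies.

For the second claim we follow Hao and Lattimore (2022). Comparison with $\mu$ gives

$$\bar\delta_k(\pi_k)-\sigma\sqrt k\,I(p_k,\pi_k)-\tau_kI_k\le\mathbb E_\mu[\bar\delta_k-\sigma\sqrt k\,I]\le\frac\Gamma{4\sigma\sqrt k}.$$

Summing and telescoping both informations yields

$$\mathrm{BR}(K)\le\frac{\Gamma\sqrt K}{2\sigma}+\sigma\sqrt K\log N+\tau_KH_\phi(p_1).$$

The stated choice of $\sigma$ finishes the proof. ∎

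## 4. Lower Bounds Outside the Window

**Environment.** Episodes have one step. There is a default context $0$ and one further context for each of finitely many machines. The prior is uniform.

Machine $j$ has a bias $\beta_j\in(0,\frac14]$. It produces a bit with mean $\frac12+\beta_j$ in context $j$ and mean $\frac12-\beta_j$ in every other context. The hidden initial state holds the bits, and the action determines which one is revealed. With $w=\min_j\beta_j/2$, the actions are as follows.

| Action | Observation | Reward |
|---|---|---|
| rest | none | $\frac12$ |
| watch $j$ | bit $j$ | $\frac12-w$ |
| play $j$ | bit $j$ | bit $j$ |

All rewards are observed. Resting is uniquely optimal in context $0$, where every other action costs at least $w$. Playing $j$ is uniquely optimal in context $j$ and distinguishes it from every other context. Thus Assumption 2.1 holds, $g_j=0$ for $j\ne0$, and $\bar g=g_0/N>0$.

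Let $d_j$ be the divergence between the two laws of bit $j$. For bias $\frac14$ it equals $d=\frac12\log3$.

Fix $M>1$ and a regular $\phi$. In the next two lemmas we consider any $\phi$-directed algorithm along a sequence of horizons on which $\mathrm{BR}(K)=O(\log K)$.

### 4.1 Entropies That Vanish Too Quickly

**Lemma 4.1.** If $a>0$, there is a two-context environment in which every such algorithm has $\mathrm{Reg}_0(K)\ge(M-o(1))g_0\log K$.

*Proof.* Use one machine of bias $\frac14$. Fix $a_0\in(0,a)$ and put $\nu=1/(40(2+1/a_0))$. Choose $L$ with $\nu(L-1)\ge Md$.

Add an action *probe* with reward $\frac12-w$. It flashes with probability $\nu$ in context $0$ and $\nu e^{-L}$ in context $1$. The properties listed above are preserved. Moreover,

$$D_{01}(\text{probe})\ge\nu L+(1-\nu)\log(1-\nu)\ge Md,$$

so $g_0\le w/(Md)$.

We first show that watching dominates probing when $p(1)=e^{-s}$ is small. For large $s$, the function $h$ decreases on $[s-1,\infty)$, and $F(s)\le h(s)/a_0$. We compare the two terms of (2) separately.

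*The term of context 1.* When watching, the bit equals one with probability at least $\frac14$. On that outcome $Z_1\ge1$ for large $s$. The term is therefore at least

$$\tfrac14h(s-\tfrac12)\int_{1/2}^1(e^{1-u}-1)\,du>\tfrac1{30}h(s-\tfrac12).$$

When probing, a flash has probability at most $\nu$ and gives $Z_1\le0$, so its integral in (2) is at most $F(s)$. Without a flash, $0\le Z_1\le-\log(1-\nu)\le\frac12$, and the integral is at most $(e^{Z_1}-1)h(s-\frac12)\le2\nu h(s-\frac12)$. The term is thus at most

$$\nu(2+1/a_0)\,h(s-\tfrac12)=\tfrac1{40}h(s-\tfrac12).$$

*The term of context 0.* For either action, $p(0)\to1$ and $Z_0\to0$. The term equals

$$(h(0)+o(1))\,\mathrm{KL}(\bar P\|P_0)=\tfrac12(h(0)+o(1))\,p(1)^2\chi^2(P_1\|P_0).$$

The $\chi^2$-divergence is $4/3$ for watching and at most $\nu/(1-\nu)<1$ for probing.

Both terms are larger for watching, and the rewards are equal. Hence there is $\epsilon_0>0$ such that the algorithm probes only when $p_k(1)\ge\epsilon_0$.

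Now let $X_k=\sqrt{p_k(1)/p_k(0)}$, so $X_1=1$. In context $0$, an action multiplies $X_k$ in conditional expectation by $\sum_y\sqrt{P_0(y)P_1(y)}\le1$. For the probe this factor is some $\zeta<1$. Telescoping gives

$$(1-\zeta)\sqrt{\epsilon_0}\;\mathbb E_0[\text{number of probes}]\le1.$$

By Lemma 2.2(a), the machine must therefore be observed at least $(1-o(1))d^{-1}\log K$ times in expectation. Each observation costs at least $w$, and $w/d\ge Mg_0$. ∎

### 4.2 Entropies That Vanish Too Slowly

**Lemma 4.2.** If $a=0$ and $b<\infty$, there is an environment in which every such algorithm has $\mathrm{Reg}_0(K)\ge(M-o(1))g_0\log K$.

*Proof.* Choose $n$ with $\Lambda:=(n/2)^{1/(b+1)}\ge24M$. Use $n$ easy machines of bias $\frac14$ and one hard machine, labelled $*$, with $d_*=d/n$. Only machine $j$ separates contexts $0$ and $j$, so $g_0=2wn/d$.

As $p(j)\to0$, uniformly in the other coordinates,

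$$I_\phi(p,\text{watch }j)=(d_j+o(1))\,h(s_j).\tag{11}$$

Indeed, $a=0$ gives $\tilde h_j/h(s_j)\to1$ in Lemma 2.5. The other terms are $O(p(j)^2)$, which is $o(h(s_j))$ because $h(s)=e^{-o(s)}$.

Let $S_{j,k}=\log(p_k(0)/p_k(j))$. It starts at zero and changes only when machine $j$ is observed, by at most $\log3=2d$.

In context $0$, the process $1/p_k(0)$ is a nonnegative martingale of mean $N$. By the maximal inequality and Lemma 2.2(c), the event

$$\min_{k\le K}p_k(0)\ge\frac1{2N},\qquad S_{*,K+1}>\tfrac12\log K$$

has probability at least $\frac12-o(1)$. We work on this event with $K$ large. All estimates below are uniform on it.

Let $k$ be the last episode in which the hard machine is observed. At belief $p_k$ we have $s_*\ge S_{*,k}\ge\frac13\log K$. Playing a machine is dominated by watching it when its context has probability below $\frac14$, so the algorithm watches $*$. All watch actions have equal value. Thus, for every easy $j$,

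$$I_\phi(p_k,\text{watch }j)\le I_\phi(p_k,\text{watch }*)=(d/n+o(1))\,h(s_*).$$

The right side tends to zero. For every $z>0$, the information from watching $j$ is continuous and positive on the compact set $\{p:p(0)\ge1/(2N),\ p(j)\ge z\}$. It follows that $p_k(j)\to0$. Now (11) gives

$$h(s_j)\le(2/n)\,h(s_*).$$

Since $h$ is eventually decreasing, $s_j>s_*$. Since $s\alpha(s)\le b+1$ eventually, we also have $h(s_j)\ge(s_*/s_j)^{b+1}h(s_*)$. Hence $s_j\ge\Lambda s_*$, and

$$S_{j,k}\ge\tfrac\Lambda3\log K-\log(2N).$$

Each easy machine has therefore been observed at least $(\Lambda/(6d)-o(1))\log K$ times. Consequently,

$$\mathrm{Reg}_0(K)\ge\big(\tfrac12-o(1)\big)\frac{wn\Lambda}{6d}\log K=\Big(\frac\Lambda{24}-o(1)\Big)g_0\log K.\qquad∎$$

### 4.3 The Dichotomy

**Theorem 4.3.** Let $\phi$ be regular.

1. If (W) holds, one deterministic temperature sequence makes the objective (1) attain $\mathrm{BR}(K)=(\bar g+o(1))\log K$ in every CPOMDP satisfying Assumption 2.1.
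2. If (W) fails, then for every $M$ there is a finite CPOMDP satisfying Assumption 2.1, with observed rewards, a uniform prior and $\bar g>0$, in which every $\phi$-directed algorithm has
$$\liminf_{K\to\infty}\frac{\mathrm{BR}(K)}{\log K}\ge M\bar g.$$

For Shannon and Tsallis entropies, two contexts and four actions suffice in part 2.

*Proof.* Part 1 is Theorem 3.5. For part 2, we may assume that the lower limit is finite and pass to a sequence attaining it. By Lemma 2.4, either Lemma 4.1 or Lemma 4.2 applies. Finally, $\mathrm{BR}(K)\ge\mathrm{Reg}_0(K)/N$ and $\bar g=g_0/N$. ∎

Part 2 also covers minimization of squared regret divided by information. In these environments the numerator and denominator are positive at a minimizer. Moving probability from a dominated action to one that dominates it would strictly reduce the ratio.

**Remark 4.4 (Bounded temperatures).** The temperature must be unbounded, whatever the entropy. Take one machine of bias $\frac14$ and suppose the temperatures are bounded. Since $I_\phi\le H_\phi$, resting uniquely maximizes (1) once $p(1)$ is small enough, and the belief then stops changing. Some fixed number $r$ of initial zeros brings the belief to that region. Thus $\mathrm{Reg}_1(K)\ge4^{-r}(K-r)/4$.

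In particular, the constant $\eta$ in the bound $O(TR_{\max}\sqrt{K\log N/\eta})$ of Shi et al. cannot in general be chosen independently of $K$.

## 5. Conclusion and Future Work

The additive objective of C-IDS can achieve the exact asymptotic regret of a CPOMDP, provided its entropy lies in the window (W). Every regular entropy outside the window loses an unbounded factor that no temperature can recover.

Two questions remain. Contexts that share an optimal policy need not be distinguished, so removing Assumption 2.1(b) is likely to require an entropy adapted to the rewards. Our guarantees also assume that the objective is optimized up to summable errors. We have not determined when this can be done efficiently.

## Impact Statement

This work is mathematical, and we foresee no direct societal effects.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 2.2.** Let $A=\{\sum_{k\le K}\delta_c(\pi_k)\le\gamma K/2\}$. On $A$, Assumption 2.1(b) gives $\sum_{k\le K}\delta_j(\pi_k)\ge\gamma K/2$. By Markov's inequality,

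$$\mathbb P_c(A^{\mathsf c})+\mathbb P_j(A)=O(\log K/K).$$

The Bretagnolle–Huber inequality states that $P(A^{\mathsf c})+Q(A)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. By the chain rule, the divergence between the two laws of the history is $\mathbb E_c\sum_kD_{cj}(\pi_k)$. This proves (a).

For (b), monotone convergence provides a finite truncation level $L$, depending on $K$, such that (a) remains true for every $j$ with $D_{cj}\wedge L$ in place of $D_{cj}$. The mean of a bounded random vector lies in the convex hull of its range. Apply this to $(\delta_c(\pi_k),(D_{cj}(\pi_k)\wedge L)_j)$ with $k$ uniform on $\{1,\dots,K\}$. We obtain a finitely supported allocation with cost $\mathrm{Reg}_c(K)$ and all divergence sums at least $(1-o(1))\log K$. Rescaling proves (b).

For (c), let $E=\{p_{K+1}(c)\le\sqrt K\,p_{K+1}(j)\}$. Then

$$p_1(c)\,\mathbb P_c(A\cap E)=\mathbb E[p_{K+1}(c)\mathbf 1_{A\cap E}]\le\sqrt K\,p_1(j)\,\mathbb P_j(A)\to0.$$

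Since also $\mathbb P_c(A^{\mathsf c})\to0$, we have $\mathbb P_c(E)\to0$. ∎

**Proof of Lemma 2.4.** For small $p$, concavity gives $0\le p\phi'(p)\le\phi(p)\to0$. Integration by parts therefore gives, with $p=e^{-s}$,

$$F(s)=\int_0^px|\phi''(x)|\,dx=\phi(p)-p\phi'(p),$$

$$\int_p^1(1-x)|\phi''(x)|\,dx=\phi(p)+(1-p)\phi'(p).$$

Thus $F(0)<\infty$. Eliminating $\phi'(p)$ yields

$$\phi(e^{-s})=(1-e^{-s})F(s)+\int_0^s(1-e^{-u})e^{u-s}h(u)\,du.\tag{12}$$

Integrating $\alpha=-(\log h)'$ shows that

$$\frac{-\log h(s)}s\to a,\qquad\frac{-\log h(s)}{\log s}\to b.$$

Integrability of $h$ forces $b\ge1$. Hence $\alpha$ is eventually positive, $a\ge0$, and $h$ eventually decreases to zero.

For large $s$, (12) gives

$$\tfrac12h(s+1)\le\phi(e^{-s})\le F(s/2)+e^{-s/2}F(0).$$

If $a=0$, the left bound gives $-\log\phi(e^{-s})=o(s)$. If $a>0$, the right bound decays exponentially. If $b=\infty$, the right bound decays faster than every power of $s$. If $b<\infty$, the left bound gives $-\log\phi(e^{-s})=O(\log s)$. These four statements prove the equivalence. ∎

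**Proof of Lemma 2.5.** The posterior is $p'(j)=p(j)e^{Z_j}$, and its mean is $p(j)$. Taylor's formula gives

$$\phi(p(j))-\mathbb E\phi(p'(j))=\mathbb E\int_{p(j)}^{p'(j)}(p'(j)-x)\,|\phi''(x)|\,dx.$$

The integral is nonnegative in either orientation. The formula extends to $p'(j)=0$ by monotone convergence. Substituting $x=p(j)e^u$ proves (2).

If $h$ is replaced by $1$ in (2), the integral becomes $e^{Z_j}-1-Z_j$, whose expectation is $\mathrm{KL}(\bar P\|P_j)$. When $|Z_j|\le B$, the argument of $h$ stays in the stated interval, because $Z_j\le s_j$. This proves the last claim. ∎

**Proof of Lemma 2.6.** (a) The function $f(t)=\sqrt{t/\alpha(t)}$ is nondecreasing and at least $\sqrt{2t}$. The ratio $f(t)/t=(t\alpha(t))^{-1/2}$ is at most one, is nonincreasing, and tends to zero. Hence $0\le f(t')-f(t)\le t'-t$ for $t'\ge t$. All three claims follow, since $t_k-t_{k-1}=\log(k/(k-1))$.

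(b) Since $a=0$, we have $\log\tau_k=o(\ell_k)=o(\log k)$. For the increment, integrate $(1/h)'=\alpha/h$ over $[\ell_{k-1},\ell_k]$ and use $\ell_{k-1}\ge t_k$.

(c) For large $k$, we have $\ell_k-\theta_k\ge f(t_k)/2$. On $[t_k,2t_k]$, monotonicity of $s\alpha(s)$ gives $\alpha\ge\alpha(t_k)/2$. Therefore

$$\log(\tau_kh(\theta_k))=\int_{\theta_k}^{\ell_k}\alpha(u)\,du\ge\tfrac14\sqrt{t_k\alpha(t_k)}\to\infty.$$

(d) The function $e^{s/2}h(s)$ is positive and continuous, and it is nondecreasing beyond $s_0$. Thus $h(u)\le Ce^{(s-u)/2}h(s)$ for $0\le u\le s$. Taking $u=0$ gives the first bound, and substitution in (12) gives the second.

For $u\ge s\ge s_0$, monotonicity of $u\alpha(u)$ gives $h(u)\le h(s)(u/s)^{-s\alpha(s)}$. Hence

$$F(s)\le\frac{s\,h(s)}{s\alpha(s)-1}\le\frac{2h(s)}{\alpha(s)}.\qquad∎$$

**Proof of Lemma 3.1.** We first reduce to bounded likelihood ratios. Relative entropy is the supremum of its values on finite partitions, and it is lower semicontinuous. For each of the finitely many policies used by the allocations, replace the observation by its cell in a sufficiently fine finite partition. With a sufficiently small probability, replace that cell by a uniformly random one.

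The resulting laws $\tilde P_c^\pi$ have positive masses on finite sets and still satisfy

$$\sum_\pi n_\pi^c\,\mathrm{KL}(\tilde P_c^\pi\|\tilde P_j^\pi)\ge1\qquad(j\ne c).\tag{13}$$

Let $B$ bound the absolute values of all their log-likelihood ratios. Garbling cannot increase $J$, so it suffices to prove the lemma for these laws.

Let $c=\hat c$ and suppose $m\ge s_0+B$. For $j\ne c$ with $p(j)>0$, Lemma 2.5 applies with

$$\tilde h_j\ge h(s_j+B)\ge e^{-B\alpha(m)}h(s_j).$$

The mixture $\bar P^\pi$ puts weight $1-\epsilon$ on $\tilde P_c^\pi$. Hence

$$\mathrm{KL}(\bar P^\pi\|\tilde P_j^\pi)\ge\mathbb E_{\bar P^\pi}\log\frac{\tilde P_c^\pi}{\tilde P_j^\pi}\ge\mathrm{KL}(\tilde P_c^\pi\|\tilde P_j^\pi)-2B\epsilon.$$

Sum over $\pi$ and $j\ne c$ using (13). Since $\epsilon\le Ne^{-m}\le N\alpha(m)$,

$$J(p)\ge e^{-B\alpha(m)}(1-C\epsilon)W\ge(1-C\alpha(m))W.$$

Choose $m_0\ge s_0+B$ so that the last factor is at least $\frac12$ for $m\ge m_0$.

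It remains to consider beliefs for which $c$ is most probable and $m\le m_0$. They form a compact set on which the garbled $J$ is continuous. At each such belief, some $j\ne c$ has positive probability. By (13), some policy in the allocation has $\tilde P_c^\pi\ne\tilde P_j^\pi$. At least one of these laws differs from $\bar P^\pi$, so $J>0$ by Lemma 2.5. Thus $J$ has a positive minimum on this set. Since $W$ is bounded, $J\ge\kappa W$ for some $\kappa>0$. ∎
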